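\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bat}{\mathsf{b}}
\newcommand{\gnd}{\mathsf{g}}
\newtheorem{thr}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{Noise-Induced Universality in the Mean Field Dynamics of Identical Passive Neurons with Rectifying Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian mean-field limit of several populations of identical leaky neurons. The neurons interact through electrical synapses with nonnegative conductances, gated by a sigmoid. Without noise every such network relaxes to rest. For a fixed sigmoid and resting potential, we prove that under weak noise there is a globally attracting equilibrium, whatever the conductances and the number of populations. Under strong noise the same class of networks is universal. Every smooth family of vector fields pointing into a ball is reproduced on an invariant manifold containing the global attractor, up to an arbitrarily small $C^k$ error and a rescaling of time and voltage. The number of populations and the (non-symmetric) conductances depend on the family, but the required noise level does not. We also prove that the noise can itself be the bifurcation parameter. If rest is below threshold, a single network with a sufficiently steep sigmoid follows any prescribed one-parameter family, in the same sense, as the noise runs through any prescribed compact interval of positive values.
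\end{abstract}

\section{Introduction}

Single neurons are noisy, yet large ensembles of them display organised collective activity. Mean-field theory explains how these facts fit together. When the number of neurons is large, independent fluctuations average out, and the intensity of the noise survives as a parameter of a deterministic macroscopic equation. Changing this parameter can change the macroscopic behaviour qualitatively. We ask how much behaviour can be created in this way in a network which does nothing at all when the noise is absent.

We work with the Wilson-Cowan model with electrical synapses studied by MacLaurin, Salhi and Toumi \cite{MST} (see also \cite{BFFT}). A neuron is a scalar leaky integrator, and the current which it receives through a synapse is
\begin{equation}\label{synapse}
g\,(X_{pre}-X_{post})\,S(X_{pre}),
\end{equation}
where $S$ is a sigmoid. It is shown in \cite{MST} that chaos propagates and that the limit is Gaussian, so that a network of $P$ populations is described by $2P$ ordinary differential equations for the means and variances. That paper simulates an example which converges to an equilibrium. It closes by asking for oscillations, and for the other bifurcations which might appear with three or more populations.

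We address this question in the most restrictive version of the model. All neurons have the same leak, the same constant input and the same noise intensity, and all conductances $g$ are nonnegative. Each synapse then pulls its target towards its source. Without noise the largest deviation from rest decays exponentially, so any sustained activity is due to the noise.

There are three results. First, for a given sigmoid and resting potential, there is a noise level below which every network has a globally attracting equilibrium. No smallness of the coupling is needed. Second, if rest is below threshold and the sigmoid may be taken as steep as we please, then every robust noise-induced bifurcation diagram occurs. One may prescribe a vector field pointing into a ball, depending smoothly on the noise level in a compact interval, and a single network approximates all of these fields. Third, for a given sigmoid and resting potential, there is a noise level above which every smooth family of such fields is approximated by varying the conductances. The approximations are in $C^k$, after rescaling time and voltage, and they describe the whole global attractor. They use non-symmetric conductances and a number of populations which depends on the field and on the accuracy. In particular there are networks which converge to equilibrium under weak noise and have a strange attractor under stronger noise.

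That noise can create periodic solutions of a McKean-Vlasov equation was discovered by Scheutzow \cite{Sch}. Touboul, Hermann and Faugeras \cite{THF} found noise-induced oscillations in the Gaussian moment equations of excitatory and inhibitory Wilson-Cowan populations, and further examples appear in \cite{CDF,MACF}. Lu\c{c}on and Poquet \cite{LP} reduce a class of mean-field equations to a Gaussian average of the drift of a single unit. They obtain noise-induced cycles, and observe that chaotic dynamics of the unit can persist. Their reduced equation has the dimension of the unit, and is linear if the unit is. Recently Faugeras and Veltz \cite{FV} have given a rigorous framework for the local bifurcations of electrically coupled FitzHugh-Nagumo neurons. Our neurons are scalar and linear, and our theorems concern all robust dynamics rather than particular bifurcations. We know of no earlier result in which noise takes a class of networks from global convergence to universality.

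There is a related deterministic literature. Smale \cite{Sm} showed that diffusive coupling of stable cells can produce oscillations, and Nijholt, Pereira, Queiroz and Turaev \cite{NPQT} showed that it can produce chaos. These results need cells with several internal variables, and our networks have no such behaviour without noise. The method of realising prescribed vector fields on invariant manifolds was developed by Pol\'a\v{c}ik \cite{Po} and others. Vakulenko and Radulescu \cite{VR} apply it to networks with weights of both signs, using fast units which approximate a given function. The last step of our proof (Lemma \ref{lem canonical}) is a variant of their argument. The step before it is a version of the multiple cusp reduction of Hoppensteadt and Izhikevich \cite{HI}.

The main difficulty is that these methods need amplification and inhibition, and our networks appear to have neither. We obtain both from the noise. As in a Brownian ratchet \cite{Re}, the synapse \eqref{synapse} rectifies fluctuations, so that an isolated population acts as a battery. A strongly self-coupled population settles at the threshold of $S$ and acts as a ground. A population clamped to the ground has a fraction of its neurons above threshold which responds to very small inputs, so it acts as a voltage-controlled conductance. Chains of voltage dividers made from such conductances have arbitrarily large gain.

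The paper is organised as follows. Section \ref{model} describes the model and its global attractor. In Section \ref{theory} we state and prove the three theorems. Section \ref{discussion} gives examples and discusses what remains open.

\section{Mathematical Model And Assumptions}\label{model}

A \emph{sigmoid} is a nondecreasing $C^3$ function $S:\R\to(0,1)$ with bounded first three derivatives, $S(-\infty)=0$ and $S(+\infty)=1$. There are $P$ populations of $N$ neurons each, and time is measured in units of the membrane time constant. The potential of neuron $i$ in population $\alpha$ satisfies
\begin{equation}\label{network}
dX^{i,\alpha}_t=\Big[r-X^{i,\alpha}_t+\sum_{\beta=1}^P\frac{g_{\alpha\beta}}{N}\sum_{j=1}^N\big(X^{j,\beta}_t-X^{i,\alpha}_t\big)S(X^{j,\beta}_t)\Big]dt+\sqrt{2q}\,dW^{i,\alpha}_t ,
\end{equation}
where the $W^{i,\alpha}$ are independent Wiener processes. The resting potential $r\in\R$ and the noise level $q>0$ are common to all neurons. We assume throughout that $g_{\alpha\beta}\geq0$, and write $g_\alpha=\sum_\beta g_{\alpha\beta}$. In the notation of \cite{MST} we have $\tau=1$, $s_\alpha=0$, $I^\alpha=r$, $\sigma^\alpha=\sqrt{2q}$ and $\bar J^{\alpha\beta}=-g_{\alpha\beta}$.

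For a Gaussian variable $X$ with mean $m$ and variance $Q$, let
\[
A(m,Q)=\E[S(X)],\qquad B(m,Q)=\E[XS(X)].
\]
We abbreviate $A_\beta=A(m_\beta,Q_\beta)$ and $B_\beta=B(m_\beta,Q_\beta)$. The mean-field equations are
\begin{align}
\dot m_\alpha&=r-m_\alpha+\sum_\beta g_{\alpha\beta}\,(B_\beta-m_\alpha A_\beta),\label{eq m}\\
\dot Q_\alpha&=2q-2\Big(1+\sum_\beta g_{\alpha\beta}A_\beta\Big)Q_\alpha,\label{eq Q}
\end{align}
on the state space $\mathcal R=(\R\times(0,\infty))^P$. Suppose that $xS'(x)$ and $xS''(x)$ are bounded, as they are for the logistic function. Then by \cite{MST}, for constant or independent Gaussian initial data, a neuron of population $\alpha$ converges as $N\to\infty$, on bounded time intervals, to a Gaussian process with mean $m_\alpha$ and variance $Q_\alpha$.

From now on a \emph{network} means a system \eqref{eq m}-\eqref{eq Q}. In the proofs we also allow any nondecreasing $S:\R\to[0,1]$, since $A$ and $B$ are still smooth for $Q>0$. For $\lambda>0$, the change of variables $(m,Q)\mapsto(\lambda m,\lambda^2Q)$ leaves the conductances unchanged and transforms the other data according to
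\begin{equation}\label{scaling}
\big(S(\lambda\,\cdot),\,r,\,q\big)\longmapsto\big(S,\,\lambda r,\,\lambda^2q\big).
\end{equation}

A \emph{complete orbit} of a vector field is a solution defined for all $t\in\R$ and contained in a compact subset of the state space. The \emph{global attractor} $\A$ of a network is the union of its complete orbits.

\begin{lem}\label{lem attractor}
Let $\bar g=\max_\alpha g_\alpha$. The set $\A$ is compact, attracts every solution and contains an equilibrium. It lies in the box
\[
r\leq m_\alpha\leq r+\bar g\sqrt q,\qquad q/(1+\bar g)\leq Q_\alpha\leq q\qquad(1\leq\alpha\leq P).
\]
\end{lem}
\begin{proof}
We have $0\leq A\leq1$. Also $B-mA$ is the covariance of $X$ and $S(X)$, so it lies in $[0,\sqrt Q]$. Hence $2q-2(1+\bar g)Q_\alpha\leq\dot Q_\alpha\leq2q-2Q_\alpha$. The smallest mean satisfies $\dot m_\alpha\geq r-m_\alpha$, and the largest satisfies $\dot m_\alpha\leq r-m_\alpha+\bar g\max_\beta\sqrt{Q_\beta}$. Thus the box is forward invariant, attracts every solution and contains every complete orbit. Limit sets consist of complete orbits, and Brouwer's theorem gives an equilibrium.
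\end{proof}

We will often use the following consequence of the Arzel\`a-Ascoli theorem, which we call \emph{upper semicontinuity}. Suppose that vector fields $W_j$ converge to $W$ uniformly on a compact set $\K$. Then any neighbourhood of the union of the complete orbits of $W$ in $\K$ contains, for large $j$, all complete orbits of $W_j$ in $\K$. Parameters are covered by treating them as variables with zero velocity.

\begin{rem}
Non-Gaussian initial laws give no new limiting behaviour. For a sigmoid, any square-integrable solution of the McKean-Vlasov equation associated with \eqref{network} is the sum of a Gaussian variable and its initial value multiplied by a deterministic factor in $(0,e^{-t}]$. Its means and variances obey the inequalities in the above proof, and satisfy \eqref{eq m}-\eqref{eq Q} up to an error which tends to zero. Their limit points therefore lie in $\A$.
\end{rem}

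\section{Mean-field dynamics under weak and strong noise}\label{theory}

This section contains our three theorems. The first says that weak noise cannot create any dynamics.

\begin{thr}\label{thm weak}
For every sigmoid $S$ and every $r\in\R$ there is $q_0>0$ with the following property. If $0<q\leq q_0$, then for every $P$ and all conductances $g_{\alpha\beta}\geq0$ the global attractor is a single equilibrium, and each solution converges to it with error $O(e^{-t/2})$.
\end{thr}

For the other two we need a definition. Let $\B$ be the closed unit ball of $\R^n$ and let $\Pi\subset\R^d$ be a compact box. A \emph{target} is a smooth map $V:\R^n\times\R^d\to\R^n$ such that $y\cdot V(y,\mu)<0$ for $|y|=1$ and $\mu\in\Pi$. Let $k\geq1$ be an integer and let $\theta>0$. Consider a family of networks with the same populations, indexed by $\mu\in\Pi$. We say that it \emph{realises $V$ to accuracy $(k,\theta)$} if there are constants $m_*\in\R$ and $s,c>0$, and $C^k$ maps $\tilde V:\B\times\Pi\to\R^n$ and $h:\B\times\Pi\to\mathcal R$, such that:
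\begin{enumerate}
\item[(i)] $\|\tilde V-V\|_{C^k(\B\times\Pi)}<\theta$, and $y\cdot\tilde V<0$ for $|y|=1$;
\item[(ii)] the first $n$ means of the state $h(y,\mu)$ are $m_i=m_*+sy_i$, and $t\mapsto h(y(ct),\mu)$ solves \eqref{eq m}-\eqref{eq Q} whenever $\dot y=\tilde V(y,\mu)$;
\item[(iii)] the global attractor of the network with index $\mu$ lies in $h(\B,\mu)$.
\end{enumerate}
The global attractor of the network is then a smooth copy of that of $\tilde V(\cdot,\mu)$, and it can be read off from $n$ mean potentials.

In the second theorem the only quantity which varies is the noise.

\begin{thr}\label{thm diagram}
Let $S$ be a sigmoid, let $r<0$ and let $\Pi\subset(0,\infty)$ be a compact interval. For every target $V(y,q)$ and every $(k,\theta)$ there are $P$, conductances $g_{\alpha\beta}\geq0$ and $\lambda_0$, all independent of $q$, with the following property. For each $\lambda\geq\lambda_0$, the networks with these conductances, sigmoid $S(\lambda\,\cdot)$ and noise level $q\in\Pi$ realise $V$ to accuracy $(k,\theta)$.
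\end{thr}

Here the steepness $\lambda_0$ depends on the target. In the third theorem the sigmoid, the resting potential and the noise are all fixed before the target is given.

\begin{thr}\label{thm strong}
For every sigmoid $S$ and every $r\in\R$ there is $q_1<\infty$ with the following property. If $q\geq q_1$, then every target, in any dimension and with any number of parameters, is realised to any accuracy by a family of networks with data $(S,r,q)$. The conductances are nonnegative affine functions of $\mu\in\Pi$.
\end{thr}

\subsection{Convergence to Equilibrium under Weak Noise}

The usual contraction argument needs the leak to dominate the coupling, and here the coupling is unbounded. We use instead a maximum principle, with weights chosen so that every term proportional to a conductance is either favourable or controlled by the equilibrium equations.

\begin{proof}[Proof of Theorem \ref{thm weak}]
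In this proof $q\leq1$, and $C$ and the constants in $O(\cdot)$ depend only on $S$ and $r$. Write $G_\alpha=\sum_\beta g_{\alpha\beta}A_\beta$.

On $\A$ we have $m_\beta\geq r$, so $A_\beta\geq S(r)/2$. Gaussian integration by parts then gives $B_\beta-m_\beta A_\beta\leq\lambda Q_\beta A_\beta$, with $\lambda=2\sup S'/S(r)$. Hence $U_\alpha=m_\alpha+\lambda Q_\alpha$ satisfies
\[
\dot U_\alpha\leq r+2\lambda q-U_\alpha+\sum_\beta g_{\alpha\beta}A_\beta(U_\beta-U_\alpha)-\lambda(1+G_\alpha)Q_\alpha ,
\]
and so $\max_\alpha U_\alpha\leq r+2\lambda q$ on $\A$. Using \eqref{eq Q}, we deduce that on $\A$
\begin{equation}\label{apriori}
m_\alpha=r+O(q),\qquad A_\alpha=S(r)+O(q),\qquad Q_\alpha=\frac{q\,(1+O(q))}{1+S(r)g_\alpha}.
\end{equation}
These estimates also hold along any solution for all large $t$.

Fix an equilibrium $(m^*,Q^*)$. We will choose constants $M,K_1,K_2\geq1$ in this order, depending only on $S$ and $r$, and then take $q$ small. Put
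\begin{gather*}
\psi(u)=1-M(u-r)^2,\qquad w_\alpha=\psi(m^*_\alpha)-K_2Q^*_\alpha,\\
\epsilon(t)=\max_\alpha\max\Big\{\frac{|m_\alpha-m_\alpha^*|}{w_\alpha},\ \frac{|Q_\alpha-Q^*_\alpha|}{K_1Q^*_\alpha}\Big\}.
\end{gather*}
For small $q$ we have $w_\alpha\in[\frac12,1]$, $K_1q\leq1$ and $|\psi'|\leq1$ on the range of the means. Moreover $\epsilon\leq Cq$ whenever \eqref{apriori} holds. It suffices to show that the upper right derivative of $\epsilon$ is then at most $-\epsilon/2$. We may assume that $\epsilon>0$, and we examine the terms which attain the maximum.

Suppose first that $|Q_\alpha-Q^*_\alpha|=\epsilon K_1Q^*_\alpha$. We have $|A_\beta-A^*_\beta|\leq C\epsilon A_\beta$, so $|G_\alpha-G^*_\alpha|\leq C\epsilon G_\alpha$. Now
\[
\dot Q_\alpha=-2(1+G_\alpha)(Q_\alpha-Q^*_\alpha)-2(G_\alpha-G^*_\alpha)Q^*_\alpha .
\]
If $K_1\geq C$, the derivative of $|Q_\alpha-Q_\alpha^*|$ is therefore at most $-2|Q_\alpha-Q^*_\alpha|$.

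Suppose next that $m_\alpha-m^*_\alpha=ew_\alpha$, with $e=\pm\epsilon$. Let
\[
J(u,Q;v)=B(u,Q)-vA(u,Q),\qquad Tu=u+e\psi(u).
\]
For arguments within $O(q)$ of $(r,0;r)$ we have $\partial_uJ\geq S(r)/2$ and $\partial_vJ=-A\in[-1,0]$. Also $\partial_QJ=\frac12\E[2S'(X)+(X-v)S''(X)]$ is bounded, and Lipschitz in $(u,v)$. Take $u=m^*_\beta$ and $v=m^*_\alpha$. Then $m_\alpha=Tv-eK_2Q^*_\alpha$ and $e^{-1}(m_\beta-Tu)\leq-K_2Q^*_\beta$, so that
\begin{equation}\label{J1}
e^{-1}\big[J(m_\beta,Q_\beta;m_\alpha)-J(Tu,Q^*_\beta;Tv)\big]\leq\big(CK_1-\tfrac12S(r)K_2\big)Q^*_\beta+K_2Q^*_\alpha .
\end{equation}
At zero variance $J(u,0;v)=(u-v)S(u)$. Hence $J(Tu,0;Tv)=\Lambda(u)J(u,0;v)$, where
\[
\Lambda(u)=\frac{S(Tu)}{S(u)}\big(1-eM(u+v-2r)\big).
\]
Differentiation gives $e^{-1}(\log\Lambda)'\leq C-M/2$, which is negative for large $M$. Put $c_\alpha=\Lambda(v)=1+O(\epsilon)$. Since $e^{-1}(\Lambda(u)-\Lambda(v))(u-v)\leq0$, the function
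\[
Q\longmapsto e^{-1}\big[J(Tu,Q;Tv)-c_\alpha J(u,Q;v)\big]
\]
is nonpositive at $Q=0$. Its derivative is bounded by $C$, so its value at $Q^*_\beta$ is at most $CQ^*_\beta$. Adding this to \eqref{J1} and taking $K_2$ large, we obtain
\[
e^{-1}\big[J(m_\beta,Q_\beta;m_\alpha)-c_\alpha J(m^*_\beta,Q^*_\beta;m^*_\alpha)\big]\leq K_2Q^*_\alpha .
\]
Multiply by $g_{\alpha\beta}$ and sum over $\beta$. The equilibrium equation says that $\sum_\beta g_{\alpha\beta}J(m^*_\beta,Q^*_\beta;m^*_\alpha)=m^*_\alpha-r$. By \eqref{apriori},
\[
e^{-1}\dot m_\alpha\leq-w_\alpha+e^{-1}(c_\alpha-1)(m^*_\alpha-r)+K_2g_\alpha Q^*_\alpha\leq-w_\alpha+C(1+K_2)q .
\]
For small $q$ this is at most $-w_\alpha/2$, as required.
\end{proof}

\subsection{Noise as a Bifurcation Parameter}\label{sec circuits}

We first build networks for the step function $S_0=\mathbf 1_{(0,\infty)}$, and then perturb. Two cases are treated together. In the first, $r<0$ and $q$ is a variable ranging over $\Pi$. In the second, which is needed in Section \ref{sec strong}, $r=0$ and $\Pi=\{1\}$, and no derivatives in $q$ are taken.

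Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. For $S_0$ we have, with $a=m/\sqrt Q$,
\begin{equation}\label{step}
A=\Phi(a),\qquad B=m\Phi(a)+\sqrt Q\,\varphi(a),\qquad m^+\leq B\leq m^++\sqrt Q .
\end{equation}
We write $(\tilde S,\tilde r)\to(S_0,r)$ if $\tilde S:\R\to[0,1]$ is nondecreasing, $\tilde S\to S_0$ in $L^1_{loc}$ and $\tilde r\to r$. The functions $A$ and $B$ then converge in $C^\infty_{loc}(\R\times(0,\infty))$.

A \emph{circuit} is a network of the following form, depending on a small parameter $\eta>0$. Conductances which are not listed are zero.
\begin{itemize}
\item The \emph{battery} $\bat$ has no input. Its equilibrium is $(r,q)$, and we set $E=E(q)=B_\bat/A_\bat>0$ there.
\item The \emph{ground} $\gnd$ has conductance $\eta^{-4}$ from itself.
\item The \emph{first relay} has conductance $\eta^{-2}$ from the battery.
\item There follows a finite ordered list of gates and further relays, each with its own constant $c>0$. A \emph{gate} has conductance $\eta^{-2}$ from the ground, and $c\eta^{-1}$ from one population $\beta$, which is an integrator or an earlier relay. A \emph{relay} has conductance $\eta^{-2}$ from an earlier relay $\beta$, and $c\eta^{-2}$ from an earlier gate $\gamma$.
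\item There are $n$ \emph{integrators}, with means $x_1,\dots,x_n$. Integrator $i$ has conductance $\eta^{-2}$ from itself, $K$ from one relay $o(i)$, $p_\bat$ from the battery and $p_\gnd$ from the ground. Here $p=(p_\bat,p_\gnd)\in[0,2]^2$.
\end{itemize}
The limiting behaviour as $\eta\to0$ is described by \emph{ideal values}, which are functions of $(x,q)\in(0,\infty)^n\times\Pi$. We put $\hat m_i=x_i$ for an integrator and $\hat m=E$ for the first relay, and then recursively
\begin{equation}\label{ideal}
\hat A=\Phi\big(c\,\hat m_\beta/\sqrt q\big)\ \text{ for a gate},\qquad \hat m=\frac{\hat m_\beta}{1+c\hat A_\gamma}\ \text{ for a relay}.
\end{equation}
The ideal vector field of the circuit is
\begin{align*}
F_i(x,q,p)&=K\big(\hat m_{o(i)}(x,q)-x_i\big)+I(x_i,q,p),\\
I(x,q,p)&=r-x+p_\bat(B_\bat-xA_\bat)-p_\gnd x .
\end{align*}
For a relay, let $\underline m$ be the value obtained from \eqref{ideal} by replacing every $\hat A_\gamma$ with $1$. We call the circuit \emph{admissible} if $K\underline m_{o(i)}>|r|$ for all $i$ and all $q\in\Pi$.

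Given a target $V$, we may divide it by a constant so that $|V|\leq\frac12$ for $|y|\leq\frac32$ and $q\in\Pi$. Choose a smooth $\chi:\R^n\to[0,1]$ which equals $1$ on $\B$, is supported in $|y|<\frac32$, and is such that $y\cdot V<0$ wherever $|y|\geq1$ and $\chi(y)>0$. Then $\bar V=\chi V-(1-\chi)y$ satisfies
\begin{equation}\label{Vbar}
\bar V=V\text{ on }\B,\qquad y\cdot\bar V<0\text{ for }|y|\geq1,\qquad|y+\bar V|\leq2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm diagram}]
Take the circuit given by Lemma \ref{lem design} below, with $p=(1,1)$. We have $S(\lambda\,\cdot)\to S_0$ as $\lambda\to\infty$. So by Lemma \ref{lem reduction}, for a fixed small $\eta$ and all large $\lambda$, the global attractor lies on an invariant graph over a cube $D\supset D_0$. On this graph $\dot x=\tilde F$, with $\tilde F$ as close to $F$ in $C^k$ as we wish.

If the approximations are good enough, then $\tilde F$ inherits the strict inequalities \eqref{inward} on $D$, and $y\cdot\tilde F<0$ on $D_0\cap\{|y|\geq1\}$. The former force every complete orbit in $D$ to lie in $D_0$. The latter then forces it to lie in $|y|<1$. Properties (i)-(iii) follow, with $m_*=3s$, $c=K$ and $\tilde V=\tilde F/(Ks)$.
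\end{proof}

We begin by showing that gates can compute any function. All of the operations in \eqref{ideal} have positive coefficients, and it is Frullani's integral which lets us subtract.

\begin{lem}\label{lem density}
Let $D_0\subset(0,\infty)^n$ be a compact cube. Every smooth function $D_0\times\Pi\to(\frac12,1)$ is a $C^k$ limit of ideal values of gates.
\end{lem}
\begin{proof}
Let $\mathcal G$ be the closure in $C^k(D_0\times\Pi)$ of the ideal values of all gates in all circuits. Let $\mathcal C$ be the closed convex cone generated by $-\mathcal G$ and the constants $\pm1$. Put $w=\log(E/\sqrt q)$. We make two observations.

(a) \emph{If $f\in\mathcal C$ then $\Phi(e^{w+f})\in\mathcal G$.} By continuity we may take $f=c_0-\sum_lc_l\hat A_l$ with $c_l>0$. Concatenating lists, we may assume that these gates belong to one circuit. A chain of relays produces $E\prod_l(1+c_l\hat A_l/L)^{-L}$, which converges to $Ee^{f-c_0}$ as $L\to\infty$. We attach to this chain a gate with constant $e^{c_0}$.

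(b) \emph{If $f\in C^k$ and $\Phi(ce^f)\in\mathcal G$ for all $c>0$, then $-f\in\mathcal C$.} Indeed
\[
f=2\int_0^\infty\big(\Phi(ce^f)-\Phi(c)\big)\frac{dc}{c},
\]
and the integral is a $C^k$ limit of Riemann sums.

Applying (a) to constants and then (b), we find that $-w\in\mathcal C$. Applying (a) to $f-w+\log c$ now gives $\Phi(ce^f)\in\mathcal G$ for every $f\in\mathcal C$ and $c>0$. By (b), $\mathcal C$ is a vector space. It is closed under exponentiation, because
\[
e^f=\lim_{c\to0}\frac{\Phi(ce^f)-\frac12}{c\,\varphi(0)} .
\]
It contains $\log(x_i/\sqrt q)$, by (b) applied to the gates which read integrator $i$. Therefore it contains all polynomials in $x_1/\sqrt q,\dots,x_n/\sqrt q$ and $e^w$.

Now $e^w=a+\varphi(a)/\Phi(a)$ with $a=r/\sqrt q$. The derivative of this expression in $a$ is the variance of a truncated Gaussian, so it is positive. Thus for $r<0$ the functions just listed are smooth coordinates near $D_0\times\Pi$. In the second case the $x_i$ are already coordinates. By the Weierstrass theorem in $C^k$, $\mathcal C$ contains every smooth function. Finally, any smooth function with values in $(\frac12,1)$ has the form $\Phi(e^f)$ with $f$ smooth.
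\end{proof}

\begin{lem}\label{lem design}
Let $\bar V$ be as in \eqref{Vbar}. There are $s,K>0$ and a cube $D_0=[x_-,x_+]^n$, with $0<x_-<s$ and $x_+>5s$, such that the following holds in the coordinates $x_i=s(3+y_i)$. There are admissible circuits for which $F(\cdot,\cdot,(1,1))$ is arbitrarily close to $Ks\bar V$ in $C^k(D_0\times\Pi)$, and for which, for all $x\in(0,\infty)^n$ and all $q$ and $p$,
\begin{equation}\label{inward}
F_i>0\ \text{ if }x_i\leq x_-,\qquad F_i<0\ \text{ if }x_i\geq x_+ .
\end{equation}
\end{lem}
\begin{proof}
Put $s=(7/4)^{-L}$, with $L$ so large that $2^{-L}E<s/2$ and $6s<(3/2)^{-L}E$ on $\Pi$. Let $x_-=2^{-L-1}\min_\Pi E$ and $x_+=2\max_\Pi E$. Choose $K$ so large that $|I|\leq Kx_-/2$ on $[0,x_+]\times\Pi\times[0,2]^2$. In particular $|r|\leq Kx_-/2$. On $D_0\times\Pi$ the function
\[
s(3+y_i+\bar V_i)-K^{-1}I(x_i,q,(1,1))
\]
takes values in $[s/2,6s]$. It therefore equals $E(1+a_i)^{-L}$ for a smooth function $a_i$ with values in $(\frac12,1)$. If it were equal to $\hat m_{o(i)}$, we would have $F_i=Ks\bar V_i$.

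Use Lemma \ref{lem density} to approximate $a_i$ by a gate. Starting from the first relay, attach a chain of $L$ relays, each reading this gate with $c=1$, and let $o(i)$ be the last of them. This gives the approximation. Moreover $2x_-\leq\underline m_{o(i)}\leq\hat m_{o(i)}\leq x_+/2$ for every $x$, and $I(x_i,q,p)<0$ for $x_i\geq x_+$. Admissibility and \eqref{inward} follow.
\end{proof}

We next show that a circuit behaves as its ideal values suggest. A graph is called \emph{invariant} if the vector field is tangent to it.

\begin{lem}\label{lem reduction}
Fix an admissible circuit, a compact cube $D_0\subset(0,\infty)^n$ and $k\geq1$. There is a compact cube $D$, with $D_0\subset D\subset(0,\infty)^n$, such that the following holds for every $\theta>0$. Take $\eta$ small, and then $(\tilde S,\tilde r)$ close to $(S_0,r)$. For all $(q,p)\in\Pi\times[0,2]^2$, the global attractor of the circuit with data $(\tilde S,\tilde r,q)$ lies on an invariant graph over $x\in D$, which is $C^k$ in $(x,q,p)$. On it $\dot x=\tilde F(x,q,p)$, where $\|\tilde F-F\|_{C^k}<\theta$.
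\end{lem}
\begin{proof}
We start with the data $(S_0,r)$. By Lemma \ref{lem ground} below, the battery and the ground are at equilibrium on $\A$, and we freeze them there. The same lemma shows that $A_\gnd\to1$ and $\eta^{-1}B_\gnd\to0$ as $\eta\to0$, with all derivatives in $q$.

For every other population put $Q_\alpha=\eta^2v_\alpha$. Put $m_\alpha=z_\alpha$ for a relay and $m_\alpha=\eta z_\alpha$ for a gate. The equations become
\begin{gather}
\eta^2\dot z_\alpha=H_\alpha-\Gamma_\alpha z_\alpha,\qquad\eta^2\dot v_\alpha=2q-2\Gamma_\alpha v_\alpha,\label{fast}\\
\begin{split}
\dot x_i={}&r-x_i+K(B_{o(i)}-x_iA_{o(i)})+p_\bat(B_\bat-x_iA_\bat)\\
&+p_\gnd(B_\gnd-x_iA_\gnd)+\frac{\sqrt{v_i}}{\eta}\,\varphi\Big(\frac{x_i}{\eta\sqrt{v_i}}\Big),
\end{split}\label{slow}
\end{gather}
with the following coefficients.
\[
\begin{array}{l|l|l}
 & H_\alpha & \Gamma_\alpha\\ \hline
\text{first relay} & B_\bat+\eta^2r & A_\bat+\eta^2\\
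\text{gate} & cB_\beta+\eta^{-1}B_\gnd+\eta r & A_\gnd+c\eta A_\beta+\eta^2\\
\text{relay} & B_\beta+cB_\gamma+\eta^2r & A_\beta+cA_\gamma+\eta^2\\
\text{integrator } i & & A_i+\eta^2(1+KA_{o(i)}+p_\bat A_\bat+p_\gnd A_\gnd)
\end{array}
\]

We claim that on $\A$ all of the variables $x,z,v$ lie between positive constants, independent of $q$, $p$ and small $\eta$. Consider a complete orbit. Each $z_\alpha$ lies between the infimum and the supremum of $H_\alpha/\Gamma_\alpha$ along the orbit, and the same principle applies to $v_\alpha$ and $x_i$. Since $B\geq m^+$ and $A\leq1$, induction along the list gives $z_\alpha\geq\underline m_\alpha-O(\eta^2)$ for every relay. Admissibility and \eqref{slow} then give a positive lower bound for $x_i$, and a positive lower bound for the $z_\alpha$ of the gates follows. All of these populations thus have $A_\alpha\geq\frac12$. Hence each $\Gamma_\alpha$, and so each $v_\alpha$, lies between positive constants. In particular the last term of \eqref{slow} is bounded.

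Let $\Sigma_1$ be the supremum along the orbit of the means of the relays and integrators, and let $\Sigma_2$ be that of the $z_\alpha$ of the gates. By \eqref{step}, $\Sigma_2\leq C(1+\Sigma_1)$, and $B_\gamma\leq\eta(\Sigma_2+C)$ for every gate $\gamma$. Induction along the relays, followed by \eqref{slow}, gives $\Sigma_1\leq C(1+\eta\Sigma_2)$. For small $\eta$ these inequalities bound $\Sigma_1$ and $\Sigma_2$, which proves the claim. Choose a compact box $\K$ in the positive orthant which contains these bounds in its interior, and whose $x$-factor is a cube $D\supset D_0$.

Now let $\eta\to0$. On compact subsets of the positive orthant, and with all derivatives, the last term of \eqref{slow} tends to zero and
\begin{equation}\label{outputs}
(A_\alpha,B_\alpha)\to\begin{cases}(1,m_\alpha)&\text{for a relay or an integrator},\\ (\Phi(z_\alpha/\sqrt{v_\alpha}),0)&\text{for a gate}.\end{cases}
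\end{equation}
The limits of $H_\alpha$ and $\Gamma_\alpha$ are positive, and depend only on $(x,q)$ and the variables of earlier populations. So the limit of the right side of \eqref{fast} is triangular in the sense of Lemma \ref{lem slowfast} below. At its zero a gate has $z_\alpha=c\hat m_\beta$ and $v_\alpha=q$, a relay has $z_\alpha=\hat m_\alpha$, and the limit of the right side of \eqref{slow} equals $F_i$. That lemma, with slow variables $(x,q,p)$ and $\varepsilon=\eta^2$, gives the result for $(S_0,r)$.

Finally fix a small $\eta$ and let $(\tilde S,\tilde r)\to(S_0,r)$. The battery and ground can still be frozen, by Lemma \ref{lem ground}, and the right sides of the scaled equations converge in $C^\infty_{loc}$. By Lemma \ref{lem attractor} and upper semicontinuity, the global attractor stays in $\K$. So Lemma \ref{lem slowfast} continues to apply.
\end{proof}

\begin{lem}\label{lem ground}
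Consider one population with data $(S_0,r,q)$, where $r\leq0$, and conductance $g$ from itself. Let $q$ range over a compact subset of $(0,\infty)$. For large $g$ the global attractor is a single hyperbolic sink, depending smoothly on $q$. At this sink $1-A$, $B$ and each of their derivatives in $q$ are $O(g^{-1/3})$. For fixed large $g$ and $(\tilde S,\tilde r)\to(S_0,r)$, the global attractor remains a single sink, which converges with all derivatives in $q$.
\end{lem}
\begin{proof}
With $a=m/\sqrt Q$, the equations are $\dot m=r-m+g\sqrt Q\varphi(a)$ and $\dot Q=2q-2(1+g\Phi(a))Q$. Equilibria correspond to solutions of
\begin{equation}\label{ground}
g\varphi(a)-a=|r|q^{-1/2}\sqrt{1+g\Phi(a)},
\end{equation}
with $Q=q/(1+g\Phi(a))$. If $a\leq0$ then $\Phi(a)\leq2\varphi(a)$, and \eqref{ground} bounds both $g\varphi(a)$ and $|a|$ independently of $g$. This is impossible for large $g$. For $a>0$ the left side is strictly decreasing and the right side is nondecreasing. By Lemma \ref{lem attractor} there is therefore exactly one equilibrium.

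The Jacobian matrix is
\[
\begin{pmatrix}-1-ga\varphi & g(1+a^2)\varphi/(2\sqrt Q)\\ -2g\sqrt Q\,\varphi & -2-2g\Phi+ga\varphi\end{pmatrix}.
\]
Its trace $-3-2g\Phi$ is negative everywhere, which excludes periodic orbits. For $a>0$ the diagonal entries are negative and the other two have opposite signs, so the equilibrium is a hyperbolic sink. The backward limit set of any other complete orbit could not contain this sink, and would be periodic by the Poincar\'e-Bendixson theorem. Hence there is no other complete orbit.

Equation \eqref{ground} gives $a=O(\sqrt{\log g})$ and $\varphi(a)=O(g^{-1/2})$. If $r=0$, then $a$ does not depend on $q$. If $r<0$, then $\sqrt g\,\varphi(a)$ is also bounded below, and $\rho(a)=|r|q^{-1/2}$ with $\rho(a)=(g\varphi(a)-a)/\sqrt{1+g\Phi(a)}$. At the solution $|\rho'|$ is bounded below, and each derivative of $\rho$ is bounded by a power of $\log g$. So each derivative of $a$ in $q$ is bounded by a power of $\log g$. By \eqref{step}, $1-A$, $B$ and their derivatives are bounded by $g^{-1/2}$ times such a power.

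The last assertion follows from the implicit function theorem and upper semicontinuity, since a fixed small neighbourhood of a hyperbolic sink contains no other complete orbit after a $C^1$-small perturbation.
\end{proof}

The following form of Fenichel's theorem \cite{Fe} was used above, and will be used again in Lemma \ref{lem canonical}. Let $D\subset\R^j$ be compact and convex, let $D'$ be a convex open neighbourhood of $D$, and let $\mathcal O\subset\R^l$ be a product of open intervals. A smooth map $H^0:D'\times\mathcal O\to\R^l$ is \emph{triangular} if $H^0_i$ depends only on $(y,z_1,\dots,z_i)$, if $\partial H^0_i/\partial z_i<0$, and if $H^0(y,\cdot)$ has a zero $Z(y)$ for each $y$. This zero is unique and smooth in $y$.

\begin{lem}\label{lem slowfast}
Let $H^0$ be triangular, let $f^0:D'\times\mathcal O\to\R^j$ be smooth and let $\K\subset D\times\mathcal O$ be compact. Suppose that $\varepsilon>0$ is small and that $(f,H)$ is close to $(f^0,H^0)$ in $C^{k+1}_{loc}$. Then the system
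\[
\dot y=f(y,z),\qquad\varepsilon\dot z=H(y,z)
\]
has an invariant graph $z=\tilde Z(y)$ over $D$ which contains every complete orbit lying in $\K$. Moreover $\tilde Z\to Z$ in $C^k(D)$ as $(\varepsilon,f,H)\to(0,f^0,H^0)$.
\end{lem}
\begin{proof}
In the time $t/\varepsilon$ the system is a small perturbation of $y'=0$, $z'=H^0(y,z)$. Considering $z_1,z_2,\dots$ in turn, we see that every complete orbit of the latter is a point of the graph of $Z$. By upper semicontinuity, the complete orbits of the perturbed system in $\K$ are close to this graph.

We use the persistence theorem \cite[Theorem 4.1]{HPS} in the following form. Suppose that a smooth vector field has a compact boundaryless manifold of equilibria, whose normal eigenvalues have negative real parts. Then every $C^{k+1}$-close field has a $C^k$-close invariant manifold, which contains all complete orbits lying in a fixed neighbourhood.

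To remove the boundary, assume that $0\in D$ and put $w=z-Z(y)$. Let $\pi(y)=\chi_0(y)y$, where $\chi_0$ has values in $[0,1]$, has compact support in $D'$ and equals $1$ near $D$. For small $w$, the field $y'=0$, $w'=H^0(\pi y,Z(\pi y)+w)$ is defined for $y$ in a large torus. On $w=0$ its normal Jacobian is triangular with negative diagonal. Add the perturbation multiplied by a cutoff which equals $1$ near $D$ and is supported where $\chi_0=1$. The persistence theorem now gives the result.
\end{proof}

\subsection{Universality under Strong Noise}\label{sec strong}

By \eqref{scaling}, strong noise makes any sigmoid look like $S_0$. However, the closeness required by Lemma \ref{lem reduction} depends on the circuit, and so on the target. To obtain a single noise level for all targets we use only one circuit, tuned to a cusp, and connect many copies of it weakly.

An \emph{input} $(a,b)$ to a population adds $b-ma$ to $\dot m$ and $-2Qa$ to $\dot Q$. Thus a conductance $g$ from $\beta$ is the input $g(A_\beta,B_\beta)$. A \emph{module} is a circuit with one integrator, with a fixed $\eta$ and with $p_\bat,p_\gnd>0$, which has the following properties.
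\begin{enumerate}
\item[(M1)] Its global attractor is a single point $\zeta_*$, at which $(A_\bat,B_\bat)$ and $(A_\gnd,B_\gnd)$ are linearly independent. We freeze the battery and the ground there.
\item[(M2)] The Jacobian at $\zeta_*$ has a simple eigenvalue $0$, and its other eigenvalues have negative real parts. Through $\zeta_*$ passes an invariant $C^4$ graph over $u=x-x_*$, where $x_*$ is the mean of the integrator at $\zeta_*$. On it $\dot u=-\kappa u^3+O(u^4)$, with $\kappa>0$.
\item[(M3)] Let $e$ and $\ell$ be the right and left null vectors, normalised by $dx(e)=\ell(e)=1$. Let $\iota(a,b)$ be the velocity produced at $\zeta_*$ by an input $(a,b)$ to the integrator. Then $\kappa_0:=\ell(\iota(0,1))>0$, and there are populations $\beta_+$ and $\beta_-$ for which the numbers
\[
\kappa_\pm:=\ell\big(\iota(dA_{\beta_\pm}(e),dB_{\beta_\pm}(e))\big)
\]
satisfy $\kappa_-<0<\kappa_+$.
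\end{enumerate}
Cubes of vectors are taken componentwise in what follows.

\begin{proof}[Proof of Theorem \ref{thm strong}]
By \eqref{scaling} we may replace $(S,r,q)$ with $(S(\sqrt q\,\cdot),r/\sqrt q,1)$. The first two entries tend to $(S_0,0)$ as $q\to\infty$. So by Lemma \ref{lem module} below, there is $q_1$ such that a module exists for every $q\geq q_1$. Fix such a $q$ and such a module.

Given a target and an accuracy, Lemma \ref{lem canonical} below provides a vector field
\begin{equation}\label{canonical}
U(Y,\mu)=-Y^3+\Omega Y+b(\mu),\qquad Y\in\R^{n'},
\end{equation}
where $\Omega=(\omega_{ij})$ is a matrix and $b(\mu)$ is affine. Take $n'$ copies of the module, sharing one battery and one ground. We connect them using small parameters $\nu\in\R$ and $b\in\R^{n'}$. If $\omega_{ij}\neq0$ has sign $\pm$, add the conductance $\nu\kappa\omega_{ij}/\kappa_\pm$ from the population $\beta_\pm$ of copy $j$ to the integrator of copy $i$. By (M1), any small constant input to an integrator can be produced by adjusting its $p_\bat$ and $p_\gnd$. We do this so as to cancel the value which the new connections have at $\bar\zeta=(\zeta_*,\dots,\zeta_*)$, and to add the input $(0,\kappa b_i/\kappa_0)$.

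The conductances are affine in $(\nu,b)$, and they are nonnegative when $\nu\geq0$ and $(\nu,b)$ is small. The resulting vector field $W(\zeta,\nu,b)$ is smooth, and $W(\bar\zeta,\nu,0)=0$. At $(\nu,b)=0$ its global attractor is $\{\bar\zeta\}$. By Lemma \ref{lem attractor} and upper semicontinuity, the global attractor shrinks to $\bar\zeta$ as $(\nu,b)\to0$ with $\nu\geq0$.

By (M2), the Jacobian at $(\bar\zeta,0,0)$ has a semisimple eigenvalue $0$ of multiplicity $n'$, and the rest of its spectrum is stable. We apply the centre manifold theorem with parameters \cite{Ca,Va}. It gives invariant manifolds $\zeta=\Psi(u,\nu,b)$, with $\Psi$ of class $C^{k+5}$, which contain all complete orbits in a fixed neighbourhood of $\bar\zeta$. We use $u_i=x_i-x_*$ as coordinates on them. The reduced equation $\dot u=R(u,\nu,b)$ satisfies
\begin{equation}\label{invariance}
W(\Psi,\nu,b)=\partial_u\Psi\,R .
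\end{equation}

We now compute the leading terms of $R$. At $(\nu,b)=0$ the product of the graphs in (M2) is also a centre manifold. Taylor coefficients of centre manifolds are unique, so $R(u,0,0)=-\kappa u^3+O(|u|^4)$. Since $\bar\zeta$ is an equilibrium when $b=0$, we have $\Psi(0,\nu,0)=\bar\zeta$ and $R(0,\nu,0)=0$. Let $e_i$ and $\ell_i$ be the null vectors of copy $i$. Differentiate \eqref{invariance} at the origin, either in $b_j$ or in $u_j$ and $\nu$, and apply $\ell_i$. By (M3) this gives
\[
\partial_{b_j}R_i=\ell_i(\partial_{b_j}W)=\kappa\,\mathbf 1_{i=j},\qquad
\partial_\nu\partial_{u_j}R_i=\ell_i(\partial_\nu\partial_\zeta W\,e_j)=\kappa\,\omega_{ij}.
\]
Set $\nu=\delta^2$ and $b=\delta^3b(\mu)$, with $\delta>0$ small. By Taylor's theorem,
\[
R=\kappa\big(-u^3+\delta^2\Omega u+\delta^3b(\mu)\big)+O\big((|u|+\delta)^4\big).
\]
For $|u|\geq\delta$ it follows that
\[
u\cdot R\leq-\kappa|u|^4/n'+C\big(\delta^2|u|^2+|u|^5\big).
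\]
This is negative when $R_0\delta\leq|u|\leq u_0$, for suitable constants $R_0$ and $u_0$. So for small $\delta$ the global attractor lies in the part $|u|\leq R_0\delta$ of the centre manifold.

In the variable $Y=u/\delta$ and the time $\kappa\delta^2t$, the reduced field is
\[
U_\delta(Y,\mu)=\kappa^{-1}\delta^{-3}R\big(\delta Y,\delta^2,\delta^3b(\mu)\big).
\]
Taylor's formula in $\delta$ shows that $U_\delta\to U$ in $C^{k+1}_{loc}$. The global attractor corresponds to complete orbits of $U_\delta$ in $|Y|\leq R_0$. Lemma \ref{lem canonical} now gives (i)-(iii) for small $\delta$, with $m_*=x_*$, $s=\delta$ and $c=\kappa\delta^2$.
\end{proof}

It remains to prove the two lemmas used above.

\begin{lem}\label{lem module}
If $(\tilde S,\tilde r)$ is sufficiently close to $(S_0,0)$, there is a module with data $(\tilde S,\tilde r,1)$.
\end{lem}
\begin{proof}
We apply Lemmas \ref{lem design} and \ref{lem reduction} with $r=0$, $q=1$, $n=1$, $k=4$ and $V(y)=-y^3/8$, and suppress $q$ from the notation. We add to the circuit a gate $\beta_-$ which reads the integrator with $c=1$, and we let $\beta_+$ be the integrator itself. On $D_0\times[0,2]^2$ the reduced field $\tilde F$ can be made arbitrarily $C^4$-close to
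\[
\bar F(x,p)=Ks\bar V(y)+(p_\bat-1)(B_\bat-xA_\bat)-(p_\gnd-1)x .
\]
At $x=3s$ and $p=(1,1)$ we have $\bar F=\bar F_x=\bar F_{xx}=0$ and $\bar F_{xxx}<0$. There the Jacobian determinant of $(\bar F,\bar F_x,\bar F_{xx})$ in $(x,p)$ has absolute value $B_\bat|\bar F_{xxx}|\neq0$. Hence $\tilde F=\tilde F_x=\tilde F_{xx}=0$ at a nearby point $(x_*,p_*)$. We fix $p=p_*$.

The function $\tilde F(\cdot,p_*)$ has the sign of $x_*-x$ throughout $D$. Near $3s$ this holds because $\tilde F_{xxx}<0$. In the rest of $D_0$ it holds because $y\bar V<0$ for $y\neq0$, and outside $D_0$ it follows from \eqref{inward}. So the global attractor is a single point. Since $(A_\gnd,B_\gnd)$ is close to $(1,0)$ and $B_\bat$ is close to $\varphi(0)$, this proves (M1). The graph of Lemma \ref{lem reduction} is the one required in (M2), with $\kappa=-\tilde F_{xxx}(x_*,p_*)/6$.

For the remaining assertions we use the scaled variables of \eqref{fast}-\eqref{slow}. Let $H^0$ be the limiting fast field and $Z(x)$ its zero. Taking $\eta$ small, and then $(\tilde S,\tilde r)$ close to $(S_0,0)$, makes $\eta^2$ times the Jacobian at $\zeta_*$ arbitrarily close to
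\[
\begin{pmatrix}0&0\\ \partial_xH^0&\partial_{(z,v)}H^0\end{pmatrix},
\]
evaluated at $(x_*,Z(x_*))$. This matrix has a simple eigenvalue $0$, with right null vector $(1,Z'(x_*))$ and left null vector $dx$. Its other eigenvalues are negative. The true Jacobian annihilates the tangent to the graph, so (M2) follows. Moreover $e$ and $\ell$ are close to these two null vectors.

In the scaled variables $\iota(a,b)$ has $x$-component $b-x_*a$, and its only other nonzero component is $-2v_1a$, with $v_1$ bounded. By \eqref{outputs}, the numbers $\kappa_0$, $\kappa_+$ and $\kappa_-$ are therefore close to $1$, $1$ and $-x_*\varphi(x_*)$ respectively. This proves (M3).
\end{proof}

\begin{lem}\label{lem canonical}
For every target $V$ and every $(k,\theta)$ there is a field $U$ of the form \eqref{canonical}, with $n'\geq n$, having the following property. Let $R_0>0$ and let $U_\delta\to U$ in $C^{k+1}_{loc}$ as $\delta\to0$. For small $\delta$, the field $U_\delta$ has an invariant graph over the first $n$ coordinates $y\in\B$, which is $C^k$ in $(y,\mu)\in\B\times\Pi$. This graph contains all complete orbits in $|Y|\leq R_0$, and the field $\tilde V$ induced on it satisfies (i).
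\end{lem}
\begin{proof}
Let $\chi$ be a cutoff as in \eqref{Vbar} and put $T=\chi\,(V+y^3)$. Then $T$ is bounded on $\R^n\times\Pi$, $T-y^3=V$ on $\B$, and $y\cdot(T-y^3)<0$ for $|y|\geq1$.

Let $\Theta$ be the inverse of $w\mapsto w+w^3$, and let $\Xi(t)=\Theta(t+1)-\Theta(t-1)$. We have $\Xi(1)=1$ and $\Xi'(1)\neq0$. So for large $M$ there are smooth functions $\tau_i(y,\mu)$ with $T_i=M(\Xi(\tau_i)-1)$. Fix $R_1>1+\sqrt n\,M^{1/3}$.

Since $\Theta$ is smooth and is not a polynomial, linear combinations of its compositions with affine functions are dense in $C^k$ on compact sets \cite[Theorem 4.1]{Pi}. Choose affine functions $a_l(y,\mu)$ and constants $c_{il}$ such that $\sum_lc_{il}\Theta(a_l)$ is $C^k$-close to $\tau_i$ on $\{|y|\leq R_1\}\times\Pi$. Consider the system
\begin{align*}
\dot y_i&=-y_i^3+M(w_i^+-w_i^--1),\\
\varepsilon\dot z_l&=-z_l-z_l^3+a_l(y,\mu),\\
\varepsilon\dot w_i^\pm&=-w_i^\pm-(w_i^\pm)^3+\sum_lc_{il}z_l\pm1 .
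\end{align*}
In the variables $Y=(y,z/\sqrt\varepsilon,w^\pm/\sqrt\varepsilon)$ it has the form \eqref{canonical}. This defines $U$.

The difference $d_i=w_i^+-w_i^-$ satisfies $\varepsilon\dot d_i=2-\Gamma d_i$, for a function $\Gamma\geq1$. So on complete orbits $0\leq d_i\leq2$, and hence $|y_i|^3\leq M$. It follows that $z$, and then $w^\pm$, are bounded independently of $\varepsilon$. Let $\K$ be the product of $\{|y|\leq R_1\}\times\Pi$ and a compact box containing these last bounds in its interior. The fast equations are triangular, and at their zero
\[
\dot y_i=-y_i^3+M\Big(\Xi\Big(\sum_lc_{il}\Theta(a_l)\Big)-1\Big),
\]
which is as close to $T_i-y_i^3$ as we wish.

Fix $\varepsilon$ small. For small $\delta$, upper semicontinuity places the complete orbits of $U_\delta$ in $|Y|\leq R_0$ inside $\K$. By Lemma \ref{lem slowfast} they lie on an invariant graph over $|y|\leq R_1$, on which the field $\tilde V$ is $C^k$-close to $T-y^3$. In particular $y\cdot\tilde V<0$ for $1\leq|y|\leq R_1$, so these orbits lie over $\B$.
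\end{proof}

\section{Examples of noise-induced dynamics and discussion}\label{discussion}

We first give an example of noise-induced macroscopic chaos. Embed a compact manifold carrying a transitive Anosov flow in the interior of $\B$. Extend its vector field to a target which contracts a tubular neighbourhood exponentially onto the manifold. The manifold is then a hyperbolic attractor, and it persists up to orbit equivalence under $C^1$-small perturbations \cite[Chapter 18]{KH}.

Take $S(x)=(1+e^{-x})^{-1}$, any $r$ and any $q\geq q_1$. Theorem \ref{thm strong} gives a network with a compact invariant set $\mathcal M$ on which the flow is orbit equivalent to the Anosov flow. A backward orbit which stays near $\mathcal M$ lies in $\A\subset h(\B)$, and therefore in $\mathcal M$. Hence $\mathcal M$ is asymptotically stable in the whole of $\mathcal R$. By Theorem \ref{thm weak}, the same network has a globally attracting equilibrium when the noise is lowered to $q\leq q_0$.

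Theorem \ref{thm diagram} allows such behaviours to be arranged in any order, because a convex combination of targets is a target. For instance, for $r<0$ there is a single network, with a steep logistic sigmoid, which has a globally attracting equilibrium at $q=1$, a stable limit cycle at $q=2$, a strange attractor at $q=3$ and a globally attracting equilibrium again at $q=4$. Thus the answer to the question of \cite{MST} about networks with many populations is that every bifurcation in a bounded region which persists under $C^k$-small perturbations of the family occurs. It does so even for identical neurons with nonnegative conductances.

These are theorems about the mean-field equations. They transfer to the finite network \eqref{network} on bounded time intervals through \cite{MST}, under the conditions on $S$ recalled in Section \ref{model}. The networks we construct are large, their conductances span many orders of magnitude, and the dynamics in Theorem \ref{thm strong} is slow and of small amplitude. We have not estimated $q_0$ or $q_1$, and we do not know whether a single critical noise level separates global convergence from universality. Finally, our circuits rely on directed connections, and it remains open what noise can create when $g_{\alpha\beta}=g_{\beta\alpha}$.

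\end{document}
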